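# THE NUMBER OF STEPS IN THE REFLEXION PROCESS AND THE NUMBER OF COLLISIONS OF HARD BALLS

Claude

*Autonomous unpublished manuscript*

## I. The Problem and the Main Results

**1. Reflexions and collisions.** Let $h(y)=a\cdot y+\beta$, with $|a|=1$, be an affine function on the euclidean space $E_n$, and let $h(v)<0$. A *relaxation step* with parameter $\lambda>0$ replaces $v$ by

$$v'=v+sa,\qquad s=-\lambda h(v). \tag{1.1}$$

We call $s$ its *length*. With $\sigma=2/\lambda-1$ we have, for every point $y$,

$$|v-y|^2-|v'-y|^2=\sigma s^2+2s\,h(y). \tag{1.2}$$

For $\lambda=2$ the step is the reflexion in the hyperplane $h=0$.

Motzkin and Schoenberg **(12)** proved that if finitely many half-spaces have a common interior point, then repeated reflexion in the boundary of the most distant one terminates. Their argument is indirect. An infinite sequence would converge, its late reflexions would be in hyperplanes through the limit, and such reflexions cannot bring a point any closer to that limit. The argument gives no count of the steps. They also raised the question of infinite families of half-spaces.

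One such family arises in mechanics. Let $N$ hard balls move freely in $E_d$. When two of them collide, momentum is exchanged along the line of centres, and their relative velocity along this line is multiplied by $-r$, where $r$ is the *coefficient of restitution*. In the metric of the kinetic energy, the vector of all the velocities then undergoes a step (1.1) with $\lambda=1+r$. The half-space turns as the balls move, and the order of the steps is not ours to choose. Sinai's problem of bounding the number of collisions is therefore a problem about the length of a reflexion process.

We shall make the argument of Motzkin and Schoenberg quantitative, in a form which covers both problems when $\lambda$ is equal or close to 2. The main point is that the exponent in the bound is proportional to the *dimension* rather than to the number of constraints. For the balls this means $dN$ in place of $N^2$.

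**2. The main theorems.** The letter $C$ denotes absolute constants, not always the same.

THEOREM 1. *Let the intersection of $m$ half-spaces of $E_n$ contain a ball of radius $\rho$ whose centre is within distance $\kappa\rho$ of the starting point, where $\kappa\geqslant1$. At each step choose any violated half-space and any $\lambda$ with $2-1/(5\kappa)\leqslant\lambda\leqslant2$. Then the process terminates after at most $(2m\kappa)^{Cn}$ steps.*

By a *motion* of hard balls we mean a motion of non-overlapping balls which is uniform except at a sequence of collisions, at times $t_0\leqslant t_1\leqslant\cdots$. Each collision is between two balls which touch and are approaching each other. Equal times are allowed, so a multiple contact may be resolved by binary collisions in any order. The coefficient of restitution $r_k$ may change from one collision to the next.

THEOREM 2. *Consider $N\geqslant2$ balls in $E_d$. Let $W$ be the ratio of their total mass to the smallest mass, and $\Lambda$ the ratio of the largest radius to the smallest. Every motion in which*

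$$1-\tfrac14W^{-3/2}\leqslant r_k\leqslant1\quad\text{for all }k, \tag{1.3}$$

*and in particular every elastic motion, has at most*

$$(W\Lambda)^{CdN} \tag{1.4}$$

*collisions in all time.*

For viscoelastic balls the coefficient of restitution tends to 1 as the impact speed tends to 0. The following corollary applies to any number of them.

COROLLARY. *Suppose that $0\leqslant r_k\leqslant1$, and that the inequality (1.3) holds at those collisions whose normal impact speed is at most $w_0$, where $w_0>0$. Let $V^2$ be twice the initial kinetic energy divided by the smallest mass. Then there are at most $(1+V/w_0)(W\Lambda)^{CdN}$ collisions.*

The exponents have the right order in $n$ and in $N$.

THEOREM 3. CASE 1. *If $n\geqslant2$, $m\geqslant n^2$ and $\kappa\geqslant100n$, then some process as in Theorem 1, with $\lambda=2$, has at least $(m\kappa)^{n/9}$ steps.*

CASE 2. *For all positive integers $q$ and $J$ there are $2J+1$ balls of equal radius in $E_3$, with mass ratios at most $2(q+1)^2$, which have an elastic motion with at least $q^J$ collisions, all at different times.*

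**3. Remarks.** (a) The relaxation method goes back to Agmon **(1)** and to **(12)**. Goffin **(9)** showed that termination persists for $\lambda$ near 2. By Theorems 1 and 3, the logarithm of the greatest number of steps has the exact order $n\log(m\kappa)$ in the range of Case 1.

(b) Vaserstein **(15)** proved that elastic balls collide finitely often. If $\mu$ denotes the largest mass ratio, Burago, Ferleger and Kononenko **(3)** obtained the uniform bound

$$\bigl(32\,\mu^{1/2}\Lambda N^{3/2}\bigr)^{N^2}.$$

In **(4)** they gave a bound independent of $\Lambda$, with an exponent of order $N^4$. For equal masses and radii, Burdzy **(6)** reached $N^{c(d)N}$, with $c(d)$ exponential in $d$. Since $W\leqslant N\mu$, Theorem 2 makes the exponent linear in both $N$ and $d$, for unequal masses and radii as well. Our constant is large, so the gain over **(3)** requires $N$ to be large compared with $d$.

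(c) For fixed $d\geqslant3$, $N\geqslant 3$ and $\mu\geqslant\max(N,\Lambda,18)$, Theorems 2 and 3 show that the logarithm of the greatest number of collisions has the exact order $N\log\mu$. For equal elastic balls in a fixed dimension, (1.4) has the same form as Burdzy's bound. We do not close the gap between it and the exponential examples of Burago and Ivanov **(5)** and Qiu **(13)**.

(d) The bounds in (b) rest on unfolding a trajectory into a geodesic of a space of non-positive curvature, which requires $r=1$. Our proof is elementary and does not. Some condition like (1.3) is needed, since inelastic balls can collide infinitely often in a finite time; see **(8)** for this phenomenon and its literature. Its absence for velocity-dependent restitution was shown in **(10)** for three balls in one dimension.

(e) Collisions of pinned balls were treated as reflexions in fixed half-spaces in **(2)**. Lemma 1 below is a finite version of the argument in **(12**, §6**)**. The function $\Phi$ of §8 is the particle form of the interaction Morawetz functional **(7)**, and an estimate of the type (3.3) was found by Serre **(14)** by another method. The weak coupling used in IV is the device of **(5)**.

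In II we prove a general counting theorem and deduce Theorem 1. Theorems 2 and 3 are proved in III and IV. In V we give a local bound for general convex obstacles.

## II. A Proof of Theorem 1

**4. Chains of relaxation steps.** Consider a finite sequence of steps (1.1),

$$v_{k+1}=v_k+s_ka_k\qquad(k=0,\ldots,M-1),$$

with affine functions $h_k$ and parameters $\sigma_k$. Let each step carry one of $m$ *labels*. The *length* of an interval of steps is the sum of their lengths. Let $0<\nu\leqslant\frac12$ and $0<\eta\leqslant\nu^2/16$. We call the sequence a *chain* if the following conditions hold.

(A) There is a unit vector $c$ with $a_k\cdot c\geqslant\nu$ for all $k$. Moreover $|\sigma_k|\leqslant\nu/4$.

(B) If the steps $j<k$ have the same label, then $|a_j-a_k|\leqslant\eta$, and for every $y$

$$h_j(y)\leqslant h_k(y)+\eta\max_{j<i\leqslant k}|y-v_i|.$$

Condition (B) says that the half-space with a given label turns only slightly and, up to a small error, can only grow.

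Each $h_k$ vanishes somewhere on the segment $v_kv_{k+1}$. An interval of a chain is a chain. A chain may also be *reversed*: the points $-v_M,\ldots,-v_0$, with the functions $-h_k(-y)$, form a chain with the same $a_k$ and $s_k$ and with parameters $-\sigma_k$. This is why we allow $\sigma_k<0$.

Put $L_k=s_k+\cdots+s_{M-1}$.

LEMMA 1. *The numbers $L_0,\ldots,L_{M-1}$ can be covered by $2m$ intervals of the form $[x,16x/\nu^2]$.*

*Proof.* Let $l=v_M$ and $\epsilon=\nu^2/16$. By (A),

$$\nu L_k\leqslant|v_k-l|\leqslant L_k. \tag{2.1}$$

Call the step $k$ *exceptional* if $L_j\leqslant L_k\leqslant L_j/\epsilon$ for some step $j$ which is the last to carry its label. The exceptional $L_k$ are covered by $m$ intervals of the required form. The final step is exceptional, so the other steps form at most $m$ runs.

Let $k$ be non-exceptional, and let $j$ be the last step with the same label. Then $L_j<\epsilon L_k$. Since $h_j(v_j)<0$, condition (B) gives

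$$h_k(l)\leqslant h_j(l)+\eta L_k\leqslant L_j+\eta L_k\leqslant2\epsilon L_k.$$

Now let $p,\ldots,q$ be one of the runs, and choose $i$ among $p,\ldots,q+1$ so that $R=|v_i-l|$ is greatest. In the run we have $s_k\leqslant2R$. Summing (1.2) from $i$ to $q$ and using $L_i\leqslant R/\nu$, we obtain

$$R^2-|v_{q+1}-l|^2\leqslant\frac\nu4\cdot2R\,L_i+4\epsilon L_i^2\leqslant\frac34R^2 .$$

By (2.1), $L_{q+1}\geqslant R/2\geqslant\nu L_p/2$. Hence one interval covers the run. ∎

LEMMA 2. *Let $k$ be a step. Among more than $32m/(\nu^2\eta)$ disjoint intervals which precede $k$, there is one whose length is at most $\eta$ times the length from its first step through $k$. The symmetric statement holds for intervals which follow $k$.*

*Proof.* End the chain at $k$. If the assertion fails, then each of the given intervals, with first step $p$, has length greater than $\eta L_p$. Two of these numbers $L_p$ which lie in $[x,16x/\nu^2]$ then differ by more than $\eta x$. So at most $16/(\nu^2\eta)$ of them lie there, contrary to Lemma 1. The second statement follows by reversal. ∎

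**5. Counting the steps.** Let $D$ be a non-empty set of labels. Starting from the beginning, divide the chain into *$D$-blocks*, closing each block as soon as all labels of $D$ have occurred in it. An incomplete block may remain at the end.

A *window* for $(k,D)$ is an interval of steps $p,\ldots,q$, of length $L$ say, with two properties:

- it begins with two complete $D$-blocks which precede $k$ and have total length at most $\eta L$;
- it ends with two complete $D$-blocks which follow $k$ and have total length at most $\eta L$.

Put $P=2\lfloor32m/(\nu^2\eta)\rfloor+2$. Suppose that there are $P$ complete blocks on each side of the block of $k$. Applying Lemma 2 to pairs of consecutive blocks, we obtain a window which reaches at most $P$ blocks to either side.

A *selection rule* assigns to each $k$, $D$ and window for $(k,D)$ a label which occurs in the window. Fix $k$, start from the set consisting of the label of $k$, and repeatedly choose a window for the current set and adjoin the selected label. We say that the rule has *depth* at most $H$ if no such succession can contain more than $H$ selections.

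LEMMA 3. *If there is a selection rule of depth at most $H$, then $M\leqslant2(6mP)^{H+1}$.*

*Proof.* For each step $k$ we form sets $D_0,D_1,\ldots,D_g$ in the manner just described, always using a window which reaches at most $P$ blocks to either side. We stop when the $D_g$-block of $k$ has fewer than $P$ complete blocks on one side. Then $g\leqslant H$. For given $g$ there are at most $m^{g+1}$ possible sequences of sets. We fix one and count the steps $k$ which produce it.

The $D_g$-block of $k$ is one of the first $P$ or the last $P+1$. Suppose that the $D_{i+1}$-block of $k$ is known. The window used for $(k,D_i)$ contains every label of $D_{i+1}$. By the way in which blocks are closed, it contains the last step of a complete $D_{i+1}$-block. It also contains $k$, so it contains the last step either of the $D_{i+1}$-block of $k$ or of the preceding one. The $D_i$-block of $k$ is therefore within $P$ places of the $D_i$-block of one of two known steps. This leaves at most $4P+2\leqslant6P$ possibilities.

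Finally, $k$ is the last step of its $D_0$-block. Hence $M\leqslant\sum_{g\leqslant H}(6mP)^{g+1}$. ∎

**6. A rule whose depth is linear in the dimension.** For each label $e$ which occurs, let $b_e$ be one of the vectors $a_k$ with that label. For a window $p,\ldots,q$ put

$$u=(v_{q+1}-v_p)/L .$$

This is a convex combination of $a_p,\ldots,a_q$, so $\nu\leqslant c\cdot u\leqslant|u|\leqslant1$. Let $j$ be in the first two blocks of the window and $j'$ in the last two. Since each function vanishes on its own step,

$$|h_j(v_p)|\leqslant\eta L,\qquad|h_{j'}(v_{q+1})|\leqslant\eta L. \tag{2.2}$$

We add a further condition, which says that the half-spaces grow at nearly constant rates.

(C) There are numbers $t_0\leqslant t_1\leqslant\cdots$, and for each step $k$ there are numbers $\gamma_1,\ldots,\gamma_m\geqslant0$, with the following property. If $j<j'$ have the label $e$, and an interval of length $L$ contains $j$, $j'$ and $k$, then

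$$|h_{j'}(v_k)-h_j(v_k)-\gamma_e(t_{j'}-t_j)|\leqslant\eta L .$$

LEMMA 4. *Let $\delta=\nu^4/(200m)$ and $\eta=\delta^2$. A chain in $E_n$ which satisfies* (C) *has at most $(m/\nu)^{Cn}$ steps.*

*Proof.* By Lemma 3 it is enough to find a rule of depth at most $10n$. Fix $k$, and with it the numbers $\gamma_e$.

(a) *For every window for $(k,D)$ there is a number $\theta\geqslant0$ such that*

$$|b_e\cdot u+\gamma_e\theta|\leqslant12\eta\qquad(e\in D). \tag{2.3}$$

Let $\tau$ be the time of the last step of the first block of the window, and $\tau'$ that of the last step of its last block but one. Given $e\in D$, choose steps $j_1<j_2<j_3<j_4$ with label $e$, one in each of the four end blocks. Then $t_{j_1}\leqslant\tau\leqslant t_{j_2}$ and $t_{j_3}\leqslant\tau'\leqslant t_{j_4}$.

By (2.2) and (B),

$$|h_{j_2}(v_k)-h_{j_1}(v_k)|\leqslant2\eta L+|a_{j_2}-a_{j_1}|\,|v_k-v_p|\leqslant3\eta L .$$

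Thus (C) gives $\gamma_e(t_{j_2}-t_{j_1})\leqslant4\eta L$. In the same way $\gamma_e(t_{j_4}-t_{j_3})\leqslant4\eta L$. Next,

$$h_{j_3}(v_k)-h_{j_2}(v_k)=h_{j_3}(v_{q+1})-h_{j_2}(v_p)-a_{j_3}\cdot(v_{q+1}-v_k)-a_{j_2}\cdot(v_k-v_p).$$

The right side is within $3\eta L$ of $-L\,b_e\cdot u$. The left side is within $\eta L$ of $\gamma_e(t_{j_3}-t_{j_2})$, hence within $9\eta L$ of $\gamma_e(\tau'-\tau)$. This proves (2.3) with $\theta=(\tau'-\tau)/L$.

(b) *The rule.* Some step $i$ of the window has $a_i\cdot u\geqslant|u|^2\geqslant\nu^2$. We select its label $f$. Then

$$b_f\cdot u\geqslant\nu^2/2. \tag{2.4}$$

By (2.3), $b_e\cdot u\leqslant12\eta<\delta$ for all $e\in D$. In particular $f\notin D$.

(c) *Its depth.* Consider the quadratic forms

$$Q_D(y)=\eta^2|y|^2+\sum_{e\in D}(b_e\cdot y)^2,\qquad Q'_D(y)=\eta^2|y|^2+\min_{\vartheta\in\mathbb R}\sum_{e\in D}(b_e\cdot y+\gamma_e\vartheta)^2 .$$

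Both increase with $D$, and their eigenvalues lie between $\delta^4$ and $m+1\leqslant\delta^{-1}$. The product of their determinants can therefore grow by a factor of at most $\delta^{-10n}$ in all. We show that each selection multiplies it by at least $\delta^{-1}$.

For positive definite forms $Q\leqslant\tilde Q$ we have $\det\tilde Q/\det Q\geqslant\tilde Q(u)/Q(u)$. So it suffices to compare values at $u$.

Suppose first that $|b_e\cdot u|\leqslant\delta$ for all $e\in D$. Then $Q_D(u)\leqslant2m\delta^2$, whereas $Q_{D\cup\{f\}}(u)\geqslant\nu^4/4$ by (2.4). The ratio is at least $25/\delta$.

Otherwise $b_e\cdot u<-\delta$ for some $e\in D$. By (2.3), $Q'_D(u)\leqslant145m\delta^4$. In the sum which defines $Q'_{D\cup\{f\}}(u)$, the term of $f$ is at least $\nu^4/4$ when $\vartheta\geqslant0$, and the term of $e$ is at least $\delta^2$ when $\vartheta\leqslant0$. Thus $Q'_{D\cup\{f\}}(u)\geqslant\delta^2$, and the ratio is at least $1/(145m\delta^2)\geqslant1/\delta$. ∎

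**7. Proof of Theorem 1.** We shall twice use the following remark. From a sequence of steps of total length $S$ we can remove at most $S/\ell$ steps so that the rest form at most $S/\ell+1$ intervals of length at most $\ell$. Indeed, we remove the steps at which the cumulative length reaches or passes a new multiple of $\ell$.

Let $z$ be the centre of the given ball, and consider any finite part of the process. Since $h_k(z)\geqslant\rho$ and $\sigma_k\geqslant0$, (1.2) shows that $|v_k-z|\leqslant\kappa\rho$ and that the total length is at most $\kappa^2\rho/2$. Apply the remark with $\ell=\rho/2$.

In one of the resulting intervals, beginning at $v_p$, we have $h_k(v_p)\leqslant\rho/2$, and so $a_k\cdot(z-v_p)\geqslant\rho/2$. Also $\sigma_k\leqslant1/(9\kappa)$. Thus (A) holds with $\nu=1/(2\kappa)$. Label each step by its half-space. Then (B) and (C) are trivially true, with $\gamma_e=0$. By Lemma 4 the number of steps is at most $\kappa^2+(\kappa^2+1)(2m\kappa)^{Cn}$, which proves the theorem. ∎

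## III. A Proof of Theorem 2

**8. The total length of the collisions.** Choose units so that the smallest mass and the smallest diameter are 1. Denote the masses by $\mu_i$. Give the space $E_{dN}$ of configurations $x=(x^1,\ldots,x^N)$ the scalar product $\sum\mu_i\,x^i\cdot y^i$. Throughout this part $\nu=W^{-3/2}$, $m=N^2$, and $\eta$ is as in Lemma 4. It suffices to consider finite parts of motions.

For a pair $e=\{i,j\}$ put

$$\omega_e=(\mu_i^{-1}+\mu_j^{-1})^{-1/2}\geqslant2^{-1/2},\qquad\Pi_ex=\omega_e(x^j-x^i).$$

Then $\Pi_e\Pi_e^*$ is the identity of $E_d$, so $T_e=\Pi_e^*\Pi_e$ is an orthogonal projection. The two balls touch when $|T_ex|$ has a certain value $\rho_e\geqslant2^{-1/2}$. If they collide at time $t_k$, the velocity $v=dx/dt$ undergoes a step (1.1) with

$$a_k=T_ex(t_k)/\rho_e,\qquad h_k(y)=a_k\cdot y,\qquad\sigma_k=\frac{1-r_k}{1+r_k}. \tag{3.1}$$

We give this step the label $e$. Under (1.3) we have $0\leqslant\sigma_k\leqslant\nu/4$.

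The convex function $\Phi(x)=\sum_{i<j}\mu_i\mu_j|x^i-x^j|$ has the gradient $g(x)$ with components

$$g^i=\sum_{l\ne i}\mu_l\frac{x^i-x^l}{|x^i-x^l|}.$$

Thus $|g|\leqslant W^{3/2}=1/\nu$. Let $\xi$ be the unit vector pointing from $x^i$ to $x^j$. Each third ball makes a non-negative contribution to $\xi\cdot(g^j-g^i)$, because the gradient of a convex function is monotone. Hence, whether or not the two balls touch,

$$\frac{T_ex}{|T_ex|}\cdot g(x)=\omega_e\,\xi\cdot(g^j-g^i)\geqslant\omega_e(\mu_i+\mu_j)\geqslant\sqrt2. \tag{3.2}$$

Let $V=|v_0|$. By (1.2) with $y=0$, the speed never increases. The quantity $g\cdot v$ does not decrease between collisions, as $\Phi$ is convex. By (3.2) it increases by at least $\sqrt2s_k$ at the $k$th collision. It stays between $-V/\nu$ and $V/\nu$, so

$$\sum s_k\leqslant\sqrt2\,V/\nu. \tag{3.3}$$

This holds whenever $0\leqslant r_k\leqslant1$. Under (1.3), since $s_k\leqslant2V$, the total loss $\sum\sigma_ks_k^2$ in $|v|^2$ is at most $V^2/\sqrt2$. Therefore

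$$V/2\leqslant|v_k|\leqslant V. \tag{3.4}$$

We may suppose that $V>0$.

**9. Short intervals of time.**

LEMMA 5. *Under (1.3), a time interval of duration at most $\eta/(4V)$ contains at most $W^{CdN}$ collisions.*

*Proof.* We verify the hypotheses of Lemma 4. During the interval $x$ moves by at most $\eta/4$. Let $x^\circ$ be its initial value. For a collision with label $e$, the vector $a_k$ is within $2(\eta/4)/\rho_e\leqslant\eta$ of $T_ex^\circ/|T_ex^\circ|$. By (3.2), the unit vector $c$ in the direction of $g(x^\circ)$ satisfies $a_k\cdot c\geqslant\sqrt2\nu-\eta\geqslant\nu$. This gives (A).

If $j<j'$ have the label $e$, then

$$a_{j'}-a_j=(t_{j'}-t_j)\,T_e\bar v/\rho_e,$$

where $\bar v$ is a convex combination of the $v_i$ with $j<i\leqslant j'$. Thus $|a_{j'}-a_j|\leqslant\eta$ and $(a_{j'}-a_j)\cdot\bar v\geqslant0$. It follows that $(a_{j'}-a_j)\cdot y\geqslant-\eta|y-\bar v|$, which gives (B).

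For (C) take $\gamma_e=|T_ev_k|^2/\rho_e$. The expression to be estimated is

$$(t_{j'}-t_j)\,|T_e(\bar v-v_k)\cdot v_k|/\rho_e\leqslant\frac{\eta}{4V}\cdot LV\sqrt2\leqslant\eta L.$$

Since $m/\nu\leqslant W^{7/2}$, Lemma 4 gives the result. ∎

**10. Proof of Theorem 2.** Let $F(j)$ be the supremum of the number of collisions in finite motions, satisfying (1.3), of at most $j$ of the given balls. Thus $F(1)=0$. Everything in §§8 and 9 applies to such subsystems with the same $\nu$ and $\eta$. Take one of these motions, with its centre of mass at rest at the origin.

We say that a time interval *splits* if the balls can be divided into two non-empty groups which do not touch each other during it. Such an interval contains at most $2F(j-1)$ collisions.

(a) *Let $y\ne0$ have its centre of mass at the origin. A time interval splits if at each of its instants there is a real $\alpha$ with*

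$$|x(t)-\alpha y|\leqslant\tfrac14\nu|\alpha y|,\qquad|\alpha y|>2\Lambda/\nu .$$

Indeed, $|y^i|\geqslant|y|/\sqrt W$ for some $i$. Project all the $y^l$ on the direction of this $y^i$. The weighted mean of the projections is zero, so two consecutive projections differ by at least $|y|/(N\sqrt W)\geqslant\nu|y|$. Divide the balls at this gap. As all masses are at least 1, two centres in different groups have distance at least $\nu|\alpha y|-2|x(t)-\alpha y|>\Lambda$.

(b) *Division of the motion.* Let $K=100/\nu$. By (3.3) and the remark of §7, we may remove at most $2K/\nu$ collisions so that the rest form at most $2K/\nu+1$ intervals of length at most $V/K$. Consider the time span of one of them. Let $|x(t)|$ take its least value $X$ on this span at the time $t^*$, and let $v^*$ be one of the velocities of the interval. Then

$$|x(t)-(t-t^*)v^*|\leqslant X+|t-t^*|\,V/K .$$

Where $|t-t^*|\geqslant K(X+\Lambda)/V$, the right side is at most $2|t-t^*|V/K$. By (3.4), we may apply (a) with $y=v^*$ and $\alpha=t-t^*$. Thus the two outer parts of the span split. The middle part lasts at most $2K(X+\Lambda)/V$, and there are two possibilities for it.

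If $X\geqslant K\Lambda$, divide it into at most $4K^2+1$ intervals of duration at most $X/(KV)$. Each of them splits, by (a) with $\alpha=1$ and with $y$ its initial configuration.

If $X<K\Lambda$, divide it into at most $16K^2\Lambda/\eta+1$ intervals of duration at most $\eta/(4V)$. Lemma 5 applies to each.

(c) *Conclusion.* The number of pieces and removed collisions is at most $(W\Lambda)^C$. Hence

$$F(j)\leqslant(W\Lambda)^C\bigl(2F(j-1)+W^{CdN}\bigr)\qquad(j=2,\ldots,N),$$

and $F(N)\leqslant(W\Lambda)^{CdN}$ follows, with a larger $C$. ∎

*Proof of the Corollary.* A collision with impact speed above $w_0$ has $s_k\geqslant\omega_ew_0\geqslant w_0/\sqrt2$. By (3.3) there are at most $2V/(\nu w_0)$ of these. Theorem 2 applies before, between and after them. ∎

## IV. A Proof of Theorem 3

**11. Proof of Theorem 3, Case 2.** Put $\phi=\pi/(2q+2)$, and define $\mu$ by $\mu/(1+\mu)=\cos\phi$. Then $1<\mu\leqslant2(q+1)^2$. All balls have diameter 1. *Heavy* balls have mass $\mu$ and *light* balls have mass 1.

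(a) *The configuration.* Place balls $B_0,\ldots,B_J$ along the lattice path whose steps are the three coordinate unit vectors in cyclic order. Those of even index are heavy and the others are light. Each edge $B_{j-1}B_j$ has one light end. Prolong the edge beyond that end by a unit step, and place there a heavy ball $A_j$. The two contacts on this line form the *level* $j$.

There are no other contacts or coincidences. Indeed, the heavy centres have even coordinate sum, the light centres have odd coordinate sum, and $A_j$ is at distance at least $\sqrt3$ from every light ball but its own.

We bend this tree slightly, keeping its contacts. At an interior heavy ball of the path, let the directions to its two neighbours have scalar product $-\epsilon$. At a light ball $B_j$, let the directions to $B_{j-1},A_j,B_{j+1},A_{j+1}$, as far as these exist, be

$$(\sqrt{1-\epsilon},0,\sqrt\epsilon),\quad(-1,0,0),\quad(0,\sqrt{1-\epsilon},-\sqrt\epsilon),\quad(0,-1,0)$$

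in a suitable orthonormal frame. Contacts of different levels then interact only if they are consecutive edges of the path.

(b) *A limiting system.* Linearize the gaps about this configuration. Write the gap of $B_{j-1}B_j$ as $\epsilon^jG_j$, and the gap at $A_j$ as $\epsilon^j\Gamma_j$. Measure the impulses of level $j$ in the same unit $\epsilon^j$. As $\epsilon\to0$ the collision laws tend to the following.

- An impulse $I$ at a contact raises the slope of its own gap by $(1+1/\mu)I$, so as to reverse it. It lowers the slope of the other gap of the same level by $I$.
- An impulse $I$ at $G_j=0$ also lowers the slope of $G_{j+1}$ by $I/\mu_j$, where $\mu_j$ is the mass of $B_j$. We call this a *kick*.

The reaction on the preceding level has the factor $\epsilon^2$ and disappears. Apart from the kicks, $(G_j,\Gamma_j)$ is a billiard in a wedge whose angle, in the kinetic metric, is $\phi$.

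Unfold the wedge into the plane. The images of its side $\Gamma_j=0$ are the rays at even multiples of $\phi$, two of which form the horizontal axis. A line parallel to that axis crosses $q$ of these rays.

(c) *A motion of the limiting system.* We construct, level by level, a motion on a fixed compact time interval in which $\Gamma_j$ has $q^j$ zeros. All collisions will be transversal and will occur at different interior times. For level 1 take a line parallel to the axis.

Suppose that levels $1,\ldots,j$ are constructed. The slope of $\Gamma_j/\mu_j$ is reversed at its zeros, and otherwise changes exactly by the kicks which $G_{j+1}$ receives. Hence

$$G_{j+1}=\Gamma_j/\mu_j,\qquad\Gamma_{j+1}=0$$

is a degenerate motion of level $j+1$. When unfolded, it runs to and fro on the horizontal axis and passes through the origin $q^j$ times. The kicks are parallel to the axis and occur away from the origin.

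Translate this unfolded path by a small vector not parallel to the axis. At each kick it is in a copy of the wedge adjacent to the axis, where the kick is represented by the same vector as before. So it is again a motion. Each passage near the origin now gives $q$ zeros of $\Gamma_{j+1}$. A generic choice of the translation makes the new collision times different from the old ones. This completes the induction.

(d) *Return to the balls.* A finite succession of transversal collisions at different times persists under small changes of the collision laws and small smooth changes of the walls. It therefore occurs in the linearized system for small $\epsilon>0$. Fix such an $\epsilon$, and multiply all displacements and velocities by a factor tending to zero. In the magnified coordinates the true walls tend smoothly to the linearized ones. Hence the same succession occurs for the balls. ∎

**12. Proof of Theorem 3, Case 1.** We give two examples. Unused dimensions and repeated half-spaces may be added freely.

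(a) In the linearized system of §11, the velocities, projected on the span of the normals, undergo reflexions in $2J$ fixed half-spaces of $E_{2J}$. For small $\epsilon$ their intersection is close to an orthogonal product of $J$ wedges of angle $\phi$. We have $\sin(\phi/2)\geqslant1/(4q)$. So a ball far out on the axis of this product satisfies the hypothesis of Theorem 1 whenever $\kappa\geqslant5q\sqrt J$. Take $J=\lfloor n/2\rfloor\geqslant n/3$ and $q=\lfloor\kappa/(5\sqrt J)\rfloor\geqslant\sqrt\kappa$. This gives at least $\kappa^{n/6}$ steps.

(b) Let now $q=\lfloor m/n\rfloor\geqslant m^{1/3}$. With $x_0=0$, consider the inequalities

$$x_j-\epsilon qx_{j-1}\geqslant\epsilon^j(i-\tfrac12)\qquad(1\leqslant j\leqslant n,\ 1\leqslant i\leqslant q).$$

Their normals tend to coordinate vectors as $\epsilon\to0$, so for small $\epsilon$ any $\kappa\geqslant2\sqrt n$ is admissible. Put $y_j=\epsilon^{-j}x_j$ and $z_j=y_j-qy_{j-1}$. The inequality $(j,i)$ becomes $z_j\geqslant i-\frac12$, and in the limit $\epsilon\to0$ its reflexion changes $y_j$ alone.

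Start with $z_1=0$ and $z_2=\cdots=z_n=q$. Whenever $z_j=0$ we can reflect in $(j,1),\ldots,(j,q)$ in turn, ending with $z_j=q$. Each of these steps raises $y_j$ by 1 and lowers $z_{j+1}$ from $q$ to 0. After each of them we carry out the same procedure at the index $j+1$. This gives at least $q^n$ steps. At every step the violation is $\frac12$, so the sequence persists for small $\epsilon>0$.

Finally, $\max(\kappa^{n/6},m^{n/3})\geqslant(m\kappa)^{n/9}$. ∎

## V. The Reflexion Process among Convex Obstacles

**13. Statement of the problem.** Let $O_1,\ldots,O_m$ be closed convex sets in $E_n$. A point $x(t)$ moves uniformly except at times $t_0\leqslant t_1\leqslant\cdots$, at each of which it is on the boundary of some $O_e$. There its velocity undergoes a step (1.1) with $h_k(y)=a_k\cdot y$ and $\lambda=1+r_k$, where $a_k$ is a unit outer normal of $O_e$ at $x(t_k)$.

For elastic collisions near a non-degenerate corner, the bound of **(3)** is exponential in $m$. Condition (C) need not hold for general convex sets. A different selection rule nevertheless gives a bound which is polynomial in $m$ when $n$ and $\nu$ are fixed.

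**14. The result.**

THEOREM 4. *Let $0<\nu\leqslant\frac12$. Suppose that $a_k\cdot c\geqslant\nu$ for a fixed unit vector $c$, that $|a_j-a_k|\leqslant\nu^2/16$ for any two collisions with the same obstacle, and that $1-\nu/4\leqslant r_k\leqslant1$. Then there are at most $(m/\nu)^{Cn\log(1/\nu)}$ collisions.*

For obstacles with $C^1$ boundaries, the first two hypotheses hold, with a suitable $\nu$, near any point at which the outer normals lie in an open half-space.

*Proof.* Put $\eta=\nu^2/16$, and label each collision by its obstacle. If $j<k$ have the same label, convexity gives $(a_k-a_j)\cdot(x(t_k)-x(t_j))\geqslant0$. When $t_j<t_k$, condition (B) follows as in Lemma 5. When $t_j=t_k$, the normals may differ if the obstacle is not smooth. For such obstacles we must therefore narrow the definition of §13 slightly: *we require that the same normal be used whenever one obstacle is struck repeatedly at a single instant.* This is automatic for $C^1$ boundaries or for distinct collision times. Condition (B) is then trivial for $t_j=t_k$, and the velocities form a chain.

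Take a window for $(k,D)$ and a label $e\in D$. Let $j$ and $j'$ carry this label at the two ends of the window. By (B) and (2.2), $h_j(v_{q+1})\leqslant2\eta L$ and $h_j(v_p)\geqslant-\eta L$. Hence $a_j\cdot u\leqslant3\eta$, and $b_e\cdot u\leqslant4\eta$.

For every label which occurs put $\tilde b_e=b_e-\frac12\nu c$. Then $|\tilde b_e|\leqslant1$ and $\tilde b_e\cdot c\geqslant\nu/2$, while

$$\tilde b_e\cdot u\leqslant4\eta-\nu^2/2<0\qquad(e\in D). \tag{5.1}$$

Let $K_D$ be the cone of points $z$ with $\tilde b_e\cdot z\geqslant0$ for all $e\in D$. It contains the ball of radius $\nu/2$ about $c$, so its standard Gaussian measure is at least $(\nu/3)^n$. Let $y$ be its centroid for this measure; clearly $y\ne0$.

If $z\in K_D$, then $K_D+z\subset K_D$, and integration along lines parallel to $z$ shows that $y\cdot z\geqslant0$. By Farkas' lemma, $y$ is a non-negative combination of the $\tilde b_e$ with $e\in D$. Consequently $c\cdot y\geqslant\nu|y|/2$, and $u\cdot y<0$ by (5.1). Some step $i$ of the window thus has $a_i\cdot y<0$. We select its label $f$, for which

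$$\tilde b_f\cdot y<\eta|y|-\nu^2|y|/4<0 .$$

For a log-concave probability density, every half-space containing the centroid has measure at least $\exp(-1)>\frac13$ **(11)**. Adjoining $f$ therefore removes more than a third of the measure of $K_D$. The rule has depth at most $3n\log(3/\nu)$, and Lemma 3 completes the proof. ∎

## References

1. S. Agmon, *The relaxation method for linear inequalities*, Can. J. Math., 6 (1954), 382–392.
2. J. S. Athreya, K. Burdzy and M. Duarte, *On pinned billiard balls and foldings*, arXiv:1807.08320.
3. D. Burago, S. Ferleger and A. Kononenko, *Uniform estimates on the number of collisions in semi-dispersing billiards*, Ann. of Math., 147 (1998), 695–708.
4. D. Burago, S. Ferleger and A. Kononenko, *A geometric approach to semi-dispersing billiards*, Ergodic Theory Dynam. Systems, 18 (1998), 303–319.
5. D. Burago and S. Ivanov, *Examples of exponentially many collisions in a hard ball system*, Ergodic Theory Dynam. Systems, 41 (2021), 2754–2769.
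6. K. Burdzy, *An improved upper bound on the number of billiard ball collisions*, Comm. Math. Phys., 391 (2022), 107–117.
7. J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, *Global existence and scattering for rough solutions of a nonlinear Schrödinger equation on* $\mathbb R^3$, Comm. Pure Appl. Math., 57 (2004), 987–1014.
8. T. Dolmaire and J. J. L. Velázquez, *Collapse of inelastic hard spheres in dimension* $d\geq2$, arXiv:2402.13803.
9. J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980), 388–414.
10. D. Goldman et al., *Absence of inelastic collapse in a realistic three ball model*, Phys. Rev. E, 57 (1998), 4831.
11. L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), 307–358.
12. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Can. J. Math., 6 (1954), 393–404.
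13. H. Qiu, *Example of exponential many collisions of identical hard disks in the plane*, arXiv:2610.14282.
14. D. Serre, *Hard spheres dynamics: weak vs strong collisions*, Arch. Ration. Mech. Anal., 240 (2021), 243–264.
15. L. N. Vaserstein, *On systems of particles with finite-range and/or repulsive interactions*, Comm. Math. Phys., 69 (1979), 31–56.
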